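\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{The Computational Power of Switching Kalman Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Constant size dynamic Bayesian networks are known to be Turing-complete when they have noiseless continuous variables with discrete children. This paper shows that conditioning can replace both features. A fixed switching linear Gaussian model, with noise in every continuous variable and no edge from a continuous to a discrete variable, simulates a Turing machine in its filtering posterior when every continuous observation is zero. The slowdown is cubic, and the error is below any prescribed positive constant for all inputs and all time. Conversely, such a simulation requires unstable dynamics and at least two hidden continuous variables, and only regular languages can be decided with error tending to zero.
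\end{abstract}

\section{Introduction}

In a conditional linear Gaussian (CLG) network, each continuous variable is a noisy linear function of its continuous parents, with coefficients selected by its discrete parents. No discrete variable has a continuous parent \cite{lauritzen}. The dynamic version is the switching Kalman filter \cite{murphy}, a standard model in tracking and fault diagnosis.

Brul\'e \cite{brule} showed that constant size dynamic Bayesian networks can simulate Turing machines. His construction stores stacks in Dirac distributed variables and reads them through discrete children, and he notes that nonzero variance eventually corrupts it. A CLG network with positive variances has neither ingredient. Its discrete variables form a probabilistic finite automaton, on which the continuous variables have no causal influence.

However, acceptance in \cite{brule} is defined by a posterior probability, and evidence can travel against the direction of an edge. This raises the question of whether Bayes' rule can do the work of the missing edges. We show that it can, even with noise at every step and with continuous evidence that is the same for all inputs and all times.

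The closest earlier result we know is due to Lerner and Parr \cite{lernerparr}, who proved that approximate inference in CLG polytrees, including unrolled switching Kalman filters, is NP-hard. We use their idea that discrete variables can guess while a Gaussian likelihood checks. Their horizon is finite, and their parameters, including the noise level, depend on the instance. Here one time-invariant network must read each input once and remain correct forever. It must also schedule its own checks, although a hypothesis can only lose likelihood by being checked. Most of the proof concerns this last difficulty.

\section{The Model and Main Results}

A \emph{switching network} has an input $U_t\in\{0,1,\sqcup\}$, a hidden mode $S_t$ in a finite set, a hidden state $X_t\in\mathbb R^d$ and an observation $O_t\in\mathbb R^r$. The mode $S_0$ is fixed and $S_t$ is drawn from a table $P(S_t\mid S_{t-1},U_t)$. The continuous variables satisfy $X_0\sim\mathcal N(0,\Sigma_0)$ and
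\[
X_t\sim\mathcal N\big(A(S_t)X_{t-1},\,Q(S_t)\big),\qquad
O_t\sim\mathcal N\big(B(S_t)X_t,\,R(S_t)\big).
\]
All of $\Sigma_0,Q(s),R(s)$ are positive definite, and there are no constant offsets. The output $Y_t\in\{run,halt_0,halt_1\}$ is a function of $S_t$.

A binary word $w$ is presented once, one bit per step, and is followed by blanks $\sqcup$. Write $P_w(Y_t=y)$ for the filtering posterior given the first $t$ symbols of this stream and $O_1=\dots=O_t=0$. It is defined by Bayes' rule for densities, which are continuous and positive. In \cite{brule}, a network answers $b$ when the posterior of $halt_b$ exceeds $1/2$. We obtain a stronger guarantee.

\begin{theorem}\label{main}
For every deterministic one-tape Turing machine $M$ and every $\varepsilon>0$, there are a constant $C_0$ and a switching network, with rational parameters, $d=14$, $r=3$ and $Q\equiv I$, such that for every word $w$ and $b\in\{0,1\}$:
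\begin{enumerate}
\item Unless $M$ halts on $w$ with answer $b$, we have $P_w(Y_t=halt_b)\le\varepsilon$ for all $t$.
\item If $M$ halts on $w$ with answer $b$ after $T$ steps, then $P_w(Y_t=halt_b)\ge1-\varepsilon$ for all $t\ge C_0(|w|+T+1)^3$.
\end{enumerate}
\end{theorem}

Taking $M$ universal gives a single network for which it is undecidable, given $w$, whether the posterior probability of having halted stays at most $0.01$ forever or eventually stays at least $0.99$.

Say that a network \emph{decides a language with error $\varepsilon$} if for every $w$, with correct answer $b$, we have $\liminf_t P_w(Y_t=halt_b)\ge1-\varepsilon$. Call the network \emph{stable} if all products of $n$ matrices $A(s)$ have norm at most $2^{o(n)}$, that is, if their joint spectral radius is at most one.

\begin{theorem}\label{limits}
Every language decided by a switching network with error $0$ is regular. There is a polynomial time language that no stable network, and no network with $d\le1$, decides with error less than $1/2$.
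\end{theorem}

\subsection{Errorless, stable and scalar networks are not Turing-complete}

Since all observations are zero, the Kalman filter along any mode sequence has mean zero. The unnormalized posterior after an input prefix is therefore a finite positive combination of pairs $(s,\mathcal N(0,\Sigma))$.

Fix a future mode sequence of any length. Its observations equal $LX+\zeta$, where $X\sim\mathcal N(0,\Sigma)$ is the present state and $\zeta\sim\mathcal N(0,V)$ is independent of $X$. With $J=L^\top V^{-1}L$, their density at zero is
\[
\ell(\Sigma)=\mathrm{const}\cdot\det\big(I_d+J^{1/2}\Sigma J^{1/2}\big)^{-1/2}.
\]
Consequently, uniformly over all futures,
\begin{equation}\label{compare}
a^{-1}\Sigma\preceq\Sigma'\preceq a\Sigma
\quad\Longrightarrow\quad
a^{-d/2}\le \ell(\Sigma')/\ell(\Sigma)\le a^{d/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{limits}]
Suppose prefixes $u,u'$ lead to the same set of possible modes. They produce finitely many covariances, all positive definite. By \eqref{compare}, the posterior probabilities of any output after a common continuation differ by at most a factor depending only on $u,u'$. So one cannot tend to $1$ while the other tends to $0$. With error $0$, the words $uv$ and $u'v$ thus have the same answer for every $v$. There are finitely many sets of modes, so the language is regular by the Myhill--Nerode theorem.

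For the second claim we combine a covering argument in the style of Rabin \cite{rabin} with a sign-rank argument \cite{paturi}. Take the language of words $1^n0uv$ with $|u|=n$ and $|v|=2^n$ such that bit number $u$ of $v$ is $1$. Suppose it is decided with error $\varepsilon$. Choose $\varepsilon<\varepsilon'<1/2$ and $a>1$ with $a^d\varepsilon'<1-\varepsilon'$.

Every covariance occurring after a prefix $1^n0u$ satisfies $cI\preceq\Sigma\preceq\rho_nI$, where $c>0$ is fixed, $\rho_n=2^{O(n)}$, and $\rho_n=2^{o(n)}$ for stable networks. The lower bound follows from $\Sigma^{-1}\preceq Q^{-1}+B^\top R^{-1}B$. The upper bound holds for the prior covariance, and conditioning only decreases it. Choose representatives so that each such $\Sigma$ is within a factor $a$ of one, in the sense of \eqref{compare}. For $d\le1$, $O(n)$ suffice. For a stable network, a sufficiently fine fixed grid on the matrix entries gives $O(\rho_n)^{d^2}=2^{o(n)}$.

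Let $\alpha_u$ be the vector of total weights of the pairs (mode, representative) after $1^n0u$. Its dimension is $2^{o(n)}$. For each $v$, choose a time at which all $2^n$ answers have posterior at least $1-\varepsilon'$. By \eqref{compare}, the unnormalized weight of $halt_b$ at that time is within a factor $a^{d/2}$ of $\langle\alpha_u,\beta_v^b\rangle$, for a vector $\beta_v^b$ independent of $u$. Hence $\langle\alpha_u,\beta^1_v-\beta^0_v\rangle$ is positive if bit $u$ of $v$ is $1$, and negative otherwise. Every sign pattern occurs, so the $2^n$ vectors $\alpha_u$ are linearly independent. This is impossible for large $n$.
\end{proof}

\subsection{A switching network that simulates a Turing machine}

\paragraph{Weights and tests.}
We describe the network as a nondeterministic finite automaton acting on real \emph{registers}, the coordinates of $X_t$. Each edge has an input symbol, a rational weight $\omega>0$, a linear update of the registers and a $3\times d$ matrix $L$. After each step, every register receives independent standard Gaussian noise.

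Let the mode be the edge taken, chosen uniformly among the $\nu\ge1$ available edges, and put
\[
O_t=\operatorname{diag}\big((\nu\omega)^{-1},1,1\big)\,(LX_t+\zeta_t),\qquad \zeta_t\sim\mathcal N(0,I).
\]
The probability of the edge times the density of $O_t$ at zero is $(2\pi)^{-3/2}\omega e^{-|LX_t|^2/2}$. The posterior probability of a path of length $t$ is therefore proportional to its \emph{weight}
\begin{equation}\label{weight}
\Big(\prod_{s\le t}\omega_s\Big)\ \mathbb E\prod_{s\le t}e^{-|L_sX_s|^2/2}.
\end{equation}
Each row of $L$ will either be zero or select a register, which is then \emph{tested}. The \emph{factor} of a tested value $x$ is $\mathbb Ee^{-x^2/2}=(1+\operatorname{Var}x)^{-1/2}$. Omitting tests can only increase \eqref{weight}.

\paragraph{Sweeps.}
Let $N=|w|$. We first put $M$ in a sweeping form, with alphabet $\{0,\dots,g-1\}$ and blank $0$. Sweep $n$ reads $a_1\dots a_n$, writes a symbol $b_i$ after reading each $a_i$, and is told which symbol is last. The next sweep reads $b_n\dots b_10$, and the first sweep reads $0$. At the start of each odd-numbered sweep the machine receives one bit of $w$, last bit first. After the $N$ bits it receives the symbol \emph{stop}, and then nothing further. It can halt only after \emph{stop}. Once halted, it keeps sweeping and remembers its answer.

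This is a head moving back and forth over a tape that gains a cell at alternate ends. Writing each received bit in the last cell of its sweep lays out $w$. A step of $M$ is then performed in the next sweep that runs in the required direction and contains the required cell. So $T$ steps take $O(N+T+1)$ sweeps.

\paragraph{Rounds.}
The automaton reads $w$ deterministically in steps $1,\dots,N$. From the first blank on, it ignores the input and runs in \emph{rounds}. A round has an opening step and $n\ge1$ counting steps, of which the last $e$ are \emph{marked}, with $1\le e\le n$. The last counting step is flagged as \emph{closing}. The numbers $n$ and $e$ are not stored: they result from choosing when to start marking and when to close. The round has \emph{size} $n$ and \emph{index}
\[
j=\tbinom n2+e.
\]
Each $j\ge1$ corresponds to exactly one pair $(n,e)$. A round is \emph{final} if $e=n$. Its opening step declares whether it is final, which determines whether the first counting step is marked. A final round ends a sweep. The first round is forced to have index $1$. A later round is a \emph{fault} if its index is not one more than that of the preceding round.

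Every opening step guesses a tape symbol $a$, forced to be $0$ in the first round. The control of the sweeping machine, which is part of the automaton, responds with a symbol $b$. When the machine is due to receive input, the opening step also guesses $0$, $1$ or \emph{stop}. The output $Y_t$ is the status of the machine at the end of the last completed sweep, initially $run$.

Edges that guess input have weight $1/4$, closing edges have weight $\gamma$, and all others have weight $1$. The reward $\gamma$ makes it profitable to finish rounds. Since indices are guessed in unary, little is gained by never finishing: after any completed round,
\begin{equation}\label{unfinished}
\text{unfinished rounds of $u\ge0$ steps have total weight }\Theta(u+1).
\end{equation}

We will choose a large integer $\gamma$ and then a much larger integer $\Lambda$. From now on, $c,C>0$ and the constants in $O$ and $\Theta$ depend only on $g$, while $C_\gamma$ may also depend on $\gamma$. They may change from line to line, and never depend on $\Lambda$, $w$ or $t$.

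The registers form three blocks, of sizes $2$, $7$ and $5$, each with its own coordinate of $O_t$. Register names are local to a block. Initial values are independent, with variance $1$ unless stated otherwise, and unmentioned registers keep their values, plus noise. Given the path, the blocks are independent, so the expectation in \eqref{weight} factors over them. Words are stored as digit expansions, as in \cite{siegelmann,brule}, but are multiplied by a \emph{random} scale of large variance. A correct guess cancels the scale exactly.

\paragraph{The input block.}
The registers are $z,x$, and the initial value $z_0$ has variance $\Lambda^2$. Represent the bits $0,1$ by the digits $1,2$. Reading a digit $\delta$ and guessing a digit $\delta'$ act, respectively, by
\[
(z,x)\leftarrow(16z,\ 2x+2\delta z),\qquad (z,x)\leftarrow(z/8,\ x-\delta'z/8).
\]
The round that guesses \emph{stop} tests $x$ at its closing step. The \emph{input weight} of a sequence of guesses is the product of its weights $1/4$ and, if it ends in \emph{stop}, the factor of this test.

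\begin{lemma}\label{input}
On fault-free paths, the correct sequence ending in stop has input weight at least $c\,8^{-N}$. All other sequences ending in stop have total input weight at most $C\,8^{-N}/\Lambda$.
\end{lemma}

\begin{proof}
Let the digits read be $\delta_1,\dots,\delta_N$ and those guessed be $\delta'_1,\delta'_2,\dots$. Treating missing digits as zero, the coefficient of $z_0$ in the tested value is
\[
2^N\sum_{l\ge1}(\delta_{N+1-l}-\delta'_l)\,8^{N-l}.
\]
If the first discrepancy is at $l\le N+1$, this has magnitude at least $\frac57\,2^N8^{N-l}$. Such sequences have total edge weight at most $4^{1-l}$. Summing $\frac75\,4^{1-l}2^{-N}8^{l-N}/\Lambda$ over $l$ gives the second claim.

For the correct sequence, $z_0$ cancels. Noise entering $x$ at time $0\le s\le N$ has coefficient $2^{N-s}$. Noise entering $z$ at time $1\le s\le N$ has coefficient $-2^N16^{-s}\sum_{i\le s}\delta_i8^{i-1}$, of magnitude at most $2^{N-s}$. There are $O((N+1)^3)$ later steps before the test, and their noise has coefficients of magnitude at most $1$. The variance is thus $O(4^N)$, and the edge weight is $4^{-N-1}$.
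\end{proof}

\paragraph{The clock block.}
The registers are $p$, a writing triple $(z,y,x)$ and a reading triple $(\bar z,\bar y,\bar x)$. The register $p$ has initial variance $\Lambda^2$ and is multiplied by $\Lambda$ at every step. An opening step performs, using the old values,
\[
(\bar z,\bar y,\bar x)\leftarrow(z,0,x+z),\qquad (z,y,x)\leftarrow(p,0,0).
\]
A counting step, with $\mu=1$ if it is marked and $\mu=0$ otherwise, performs
\[
(z,y,x)\leftarrow2\,(z,\ y+z,\ x+y+\mu z),\qquad
(\bar z,\bar y,\bar x)\leftarrow\tfrac14(\bar z,\ \bar y+\bar z,\ \bar x-\bar y-\mu\bar z).
\]
Every round but the first tests $\bar x$ at its closing step.

\begin{lemma}\label{clock}
If a round of index $j\ge2$ is not a fault, its tested value is independent of all earlier tested values, and its factor $v_j\in[c,1]$ depends only on $j$. If a fault of size $n$ follows a round of size $m$ that opens at time $\tau+1$, its factor is at most $4^n/(2^m\Lambda^{\tau+1})$.
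\end{lemma}

\begin{proof}
Let the two consecutive rounds have indices $i,j$ and sizes $m,n$. The tested value is
\[
2^m4^{-n}(i+1-j)\,p_\tau+\xi.
\]
Here $\xi$ involves only the noise entering the writing triple in the earlier round and the reading triple in the later one. No other test involves that noise. Since $p_\tau$ has standard deviation at least $\Lambda^{\tau+1}$, the claim about faults follows.

If $j=i+1$, only $\xi$ remains, and $m\le n$. Each of the $O(n)$ writing noises has coefficient $O(n^22^{-n})$. A reading noise entering $l$ steps before the test has coefficient $O((l+1)^24^{-l})$. Hence $\operatorname{Var}\xi\le C$.
\end{proof}

\paragraph{The tape block.}
The registers are $p,z,x,\bar z,\bar x$. Again $p$ has initial variance $\Lambda^2$. It is multiplied by $\Lambda$ at every step except the first step of a sweep, which begins with
\[
(\bar z,\bar x,z,x,p)\leftarrow(z,x,p,0,0).
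\]
Every opening step, with guessed symbol $a$ and response $b$, then performs
\[
x\leftarrow gx+bz,\qquad \bar x\leftarrow(\bar x-a\bar z)/g.
\]
Every counting step of a final round halves $\bar x$. Every final round but the first tests $\bar x$ at its closing step.

Call a tape test \emph{regular of size $n$} if its sweep and the two preceding sweeps consist of all the rounds of sizes $n-2$, $n-1$ and $n$, in order. The reading of $w$ counts as a sweep of size $0$. Put $\varphi=\sqrt{3/7}$ and $\theta=2g^2\Lambda^{-1/3}$, and assume $\theta\le1/2$.

\begin{lemma}\label{tape}
On any path, the values tested in the tape block are independent. In a regular test of size $n$, whatever the preceding sweep wrote, the correct word has factor $\varphi\,(1+O(n^24^{-n}))$, which is at least $c$. The factors of the other words sum to at most $\theta^n$.
\end{lemma}

\begin{proof}
A test involves only the randomness entering $(\bar z,\bar x)$ in its own sweep, $(z,x)$ one sweep earlier, and $p$ two sweeps earlier. These sets are disjoint for different tests.

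In a regular test, let $\pi$ be the value of $p$ copied at the start of the preceding sweep. Its standard deviation is at least $\Lambda$ for $n=2$ and at least $\Lambda^{(n-2)(n-1)-1}$ for $n\ge3$, so always at least $\Lambda^{n/3}$. Its coefficient is
\[
(2g)^{-n}\Big(\sum_{i=1}^{n-1}b_ig^{n-1-i}-\sum_{i=1}^na_ig^{i-1}\Big).
\]
The integer in parentheses vanishes exactly when $a_1\dots a_n=b_{n-1}\dots b_10$. Each of the fewer than $g^n$ other words has factor at most $(2g)^n\Lambda^{-n/3}$.

For the correct word, the noise entering $\bar x$ in the last $n$ steps contributes variance $\sum_{l<n}4^{-l}$. Each of the other $O(n^2)$ noise terms has coefficient $O(2^{-n})$. The variance is therefore $4/3+O(n^24^{-n})$.
\end{proof}

\subsection{The exact posterior of the simulation}

Call a path \emph{good} if it has no fault and every input or tape test it has performed was on a correct guess. On a good path, the output is either $run$ or the true answer of $M$. Let $Z(t)$ be the total weight of paths of length $t$, and $G(t)$ the total weight of the good ones. We must show that $Z(t)-G(t)$ is small compared with $G(t)$. An early mistake pays a penalty that does not grow with $t$, so we have to rule out its earning an unbounded advantage later.

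The round of index $j$ has size $\lfloor\sqrt{2j}+\frac12\rfloor$, so its duration $\lambda_j$ satisfies $\sqrt{2j}+\frac12\le\lambda_j\le\sqrt{2j}+\frac32$. Define
\[
D(k)=\sum_{j\le k}\lambda_j=\beta k^{3/2}+O(k),\qquad
K(u)=\max\{k:D(k)\le u\},\qquad \kappa_j=K(\lambda_j),
\]
where $\beta=2\sqrt2/3$. Then $K(u)=\Theta(u^{2/3})$ for $u\ge2$, and $cj^{1/3}\le\kappa_j\le j$.

\paragraph{Fault-free paths.}
Among the rounds of indices $1,\dots,k$, let $f(k)$ be the number with a tape test and $h(k)$ the number after the last final round. With $v_1=1$, put
\[
H(k)=\gamma^k\,g^{h(k)}\,\varphi^{f(k)}\prod_{j\le k}v_j.
\]
Directly from the definition,
\begin{equation}\label{H}
H(k)\ge(c\gamma)^k,\qquad H(k)\le(g\gamma)^{k-k'}H(k')\quad\text{for }k'\le k.
\end{equation}

Fix the input guesses in $k\ge1$ fault-free rounds, and sum over the tape guesses one sweep at a time. The errors $n^24^{-n}$ and $\theta^n$ in Lemma~\ref{tape} are summable. So, apart from the input weight, the choices with all tape tests correct weigh $\Theta(H(k))$, and the others weigh $O(\theta H(k))$.

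Let $I_k$ be the total input weight, after these $k$ rounds, of the sequences that are correct or have not yet stopped. By Lemma~\ref{input}, the correct one alone gives $I_k\ge c\,8^{-\min(N,k)}$, and the incorrect stopped sequences weigh $O(I_k/\Lambda)$. By \eqref{unfinished}, the good paths of length $t\ge N+D(k)$ with exactly $k$ completed rounds have total weight
\begin{equation}\label{good}
G_k(t)=\Theta\big(H(k)\,I_k\,(t-N-D(k)+1)\big).
\end{equation}
The other fault-free paths with $k$ completed rounds weigh $O(\theta+1/\Lambda)\,G_k(t)$. Paths with no completed round are all good. Thus
\begin{equation}\label{faultfree}
\text{fault-free paths that are not good weigh }O(\theta+1/\Lambda)\,G(t).
\end{equation}

\paragraph{Paths with faults.}
The third block and the first are protected by their tests, but the clock is not fully protected: by Lemma~\ref{clock}, a very long round may erase the stored index and pass almost for free. Such a path is then committed to long rounds, so it collects fewer rewards. The next lemma measures this loss.

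\begin{lemma}\label{continue}
Let $\gamma$ be large enough in terms of $g$. Consider a path of length at most $t$ and weight $W$ that ends by closing a round of index $j$. Its extensions to length $t$ with no further fault have total weight at most
\[
W\cdot C_\gamma\,j\,\gamma^{-\kappa_j/50}\max(1,8^{N-j})\,G(t).
\]
\end{lemma}

\begin{proof}
Group the extensions by the index $k\ge j$ of their last completed round. That round closes no earlier than time $N+D(k)-D(j-1)$. We compare each group with $G_{k'}(t)$ for some $k'\ge1$ satisfying
\begin{equation}\label{time}
D(k')\le D(k)-D(j-1).
\end{equation}
By \eqref{unfinished}, the unfinished round then contributes a factor at most $C(t-N-D(k')+1)$, matching \eqref{good}. We omit any input test in the extension, so that its input guesses contribute a total factor at most $1$.

\emph{Case 1: $k\ge20j$.} Take $k'=k-\lfloor j/2\rfloor$. Since $\lambda_{19j}\ge2\lambda_j$,
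\[
D(k)-D(k')\ge\lfloor j/2\rfloor\cdot2\lambda_j\ge D(j-1),
\]
which is \eqref{time}. Let round $j$ have size $n\le j$. The later tape tests of size at least $n+3$ are regular. The earlier part of the extension has at most $3n+2$ rounds and three tape tests, which we omit. By the independence statements and estimates in Lemmas~\ref{clock} and~\ref{tape}, rounds $j+1,\dots,k$ multiply $W$ by a total of at most
\[
C\,g^{3n+2+h(j)}\varphi^{-3}\,\frac{H(k)}{H(j)}
\le C^j\,\frac{(g\gamma)^{j/2}}{(c\gamma)^j}\,H(k')
\le 8^{-j}\gamma^{-j/4}H(k').
\]
Here we used $h(j)<n$, then \eqref{H}, and then took $\gamma$ large. The map $k\mapsto k'$ is injective and $I_{k'}\ge c\,8^{-N}$. By \eqref{good}, these groups together weigh at most $CW\,8^{N-j}\gamma^{-j/4}G(t)$.

\emph{Case 2: $k<20j$.} Let $q=k-j+1\le19j$ and $k'=K(D(k)-D(j-1))$. Then \eqref{time} holds and $k'\ge\kappa_j$. Put $i=\lceil q/19\rceil\le j$. Since durations are nondecreasing,
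\[
D(k)-D(j-1)\ge D(i+q-1)-D(i-1)=\frac{20^{3/2}-1}{19^{3/2}}\,\beta q^{3/2}+O(q).
\]
The fraction exceeds $1.067$, and $1.067^{-2/3}<0.96$. Hence $q\le0.96k'+C$. Omitting all their tests, rounds $j+1,\dots,k$ multiply $W$ by a total of at most
\[
(g\gamma)^q\le C_\gamma(g\gamma)^{0.96k'}\le C_\gamma\,\gamma^{-k'/50}\,8^{-k'}H(k'),
\]
again by \eqref{H} with $\gamma$ large. As $I_{k'}\ge c\,8^{-k'}$, each of these at most $19j$ groups weighs at most $C_\gamma W\gamma^{-\kappa_j/50}G(t)$.

Adding the two cases, and using $\kappa_j\le j$, proves the lemma.
\end{proof}

\begin{lemma}\label{bad}
Fix $\gamma\ge g$ as in Lemma~\ref{continue}, and $0<\varepsilon<1$. For all sufficiently large $\Lambda$, we have $Z(t)\le(1+\varepsilon/2)\,G(t)$ for every $w$ and $t$.
\end{lemma}

\begin{proof}
We use strong induction on $t$. For $t\le N+1$ all paths are good. For $N\le\tau<t$, the induction hypothesis and \eqref{unfinished}, with all tests on good paths omitted, give
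\begin{equation}\label{prefix}
Z(\tau)\le2G(\tau)\le C(\tau+1)(g\gamma)^{K(\tau)}.
\end{equation}

Consider the paths of length at most $t$ that end by closing a fault of a given index $j$, of size $n$. Let the preceding round have size $m$ and open at time $\tau+1$, so that $\tau\ge N$. For fixed $m$ and a fixed path up to time $\tau$, these two rounds have total edge weight at most $m(g\gamma)^2$.

First take the pairs $(\tau,m)$ with $16^n\le2^m\Lambda^{\tau+1}$. By Lemma~\ref{clock}, the faulty test has factor at most $(2^m\Lambda^{\tau+1})^{-1/2}$. Omit all other tests. The paths of length $\tau$ have total edge weight at most $C_\gamma^\tau$, so the weight in question is at most
\[
\sum_{\tau\ge N}\sum_{m\ge1}C_\gamma^\tau\,m(g\gamma)^2\,2^{-m/2}\Lambda^{-(\tau+1)/2}
\le C_\gamma\Lambda^{-1/2}\,8^{-N}
\]
for large $\Lambda$.

The remaining pairs satisfy $m+(\tau+1)\log_2\Lambda<4n$. Put $j_0=\frac14\log_2\Lambda$ and assume $j_0\ge1$. Then $m<4n$ and $\tau+1<n/j_0$. In particular such pairs exist only if $j\ge n>\max(N,j_0)$. Also $K(\tau)\le C(n/j_0)^{2/3}\le\kappa_j/200$ for large $\Lambda$. Omit the tests of the last two rounds and apply \eqref{prefix}. Since $g\le\gamma$, the weight in question is at most
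\[
\sum_{\tau<n}\sum_{m<4n}C(\tau+1)\,\gamma^{\kappa_j/100}\,m(g\gamma)^2
\le C_\gamma\,j^4\,\gamma^{\kappa_j/100}.
\]

Now split each faulty path of length $t$ after its last fault and apply Lemma~\ref{continue}. The faulty paths weigh at most
\[
C_\gamma\Big(\Lambda^{-1/2}\sum_{j\ge1}j\,\gamma^{-\kappa_j/50}
+\sum_{j>j_0}j^5\,\gamma^{-\kappa_j/100}\Big)G(t).
\]
Both series converge because $\kappa_j\ge cj^{1/3}$. So the coefficient of $G(t)$ tends to zero as $\Lambda\to\infty$, independently of $w$ and $t$. The same is true in \eqref{faultfree}. One sufficiently large $\Lambda$ therefore completes every step of the induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We may assume $\varepsilon<1$. By Lemma~\ref{bad}, paths that are not good have posterior probability at most $\varepsilon/2$ at all times. This proves the first claim.

Suppose $M$ halts after $T$ steps, so that the sweeping machine halts within $n_0=O(N+T+1)$ sweeps. Put $n_1=n_0+6N+s$ and $k_1=\binom{n_1+1}2$, where $s$ is a constant integer. A good path with output $run$ has either completed fewer than $k_1$ rounds, or completed at least $k_1$ rounds without guessing \emph{stop} in them.

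Paths of the first kind weigh at most $C(g\gamma)^{k_1}(t+1)$. If $t\ge2(N+D(2k_1))$, then \eqref{H} and \eqref{good} give
\[
G(t)\ge G_{2k_1}(t)\ge c\,(c\gamma/8)^{2k_1}(t+1).
\]
For $\gamma$ large in terms of $g$, the ratio is at most $C2^{-k_1}$.

Paths of the second kind have guessed at least $n_1/2$ bits. For each $k\ge k_1$, their total input weight is therefore at most $2^{-n_1/2}$, whereas $I_k\ge c\,8^{-N}$. By the computation leading to \eqref{good}, they make up a fraction at most $C2^{3N-n_1/2}\le C2^{-s/2}$ of $G(t)$.

Choose $s$ so that the two fractions sum to at most $\varepsilon/2$. Since $N+D(2k_1)=O(n_1^3)$, the second claim follows.
\end{proof}

\section{Discussion}

In the simulations by recurrent neural networks \cite{siegelmann}, dynamic Bayesian networks \cite{brule} and temporal causal models \cite{gladyshev}, the memory is a cause of the next control state. Here no intervention on the memory changes the distribution of the control. Every Kalman mean is also identically zero. The computation takes place in the covariance recursions and in the weights that Bayes' rule assigns to mode sequences.

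Noise is known to reduce analog networks with bounded state space to regular languages \cite{maassorponen}, and Gaussian noise to a smaller class still \cite{maasssontag}. In an unbounded space, nonlinear error correction restores universality \cite{graca}. Theorem~\ref{main} shows that conditioning can take the place of nonlinear dynamics. Theorem~\ref{limits} shows what remains of the effect of noise: the limiting error can be any positive constant, but beyond regular languages it cannot be zero.

The use of very small probabilities to verify a computation goes back to Freivalds \cite{freivalds} and Condon and Lipton \cite{condon}. In the resulting undecidability theorems, and in those for matrix products \cite{blondel}, one quantifies over words or switching sequences, which can encode the computation. In Theorem~\ref{main} the switching sequence is summed out, and nothing is supplied after $w$ except constant evidence.

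The all-zero evidence maximizes the observation density, but it is not a typical sample from the model. The theorem also concerns the exact posterior, and says nothing about whether an approximate filter would preserve the computation. Two questions remain open: whether the cubic slowdown can be reduced to the real time of \cite{brule}, and where between $2$ and $14$ the least sufficient number of hidden Gaussian variables lies.

\end{document}
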